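# Black-Box Variational Inference for Hierarchical Models: Non-asymptotic Analysis without Global Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) is a standard way to fit Bayesian models, but its convergence theory relies on a globally smooth log-density. This assumption fails for a Gaussian with unknown variance and for a Poisson likelihood, so it excludes the usual hierarchical models. We give non-asymptotic guarantees for mean-field Gaussian BBVI on such models, where the objective is non-convex and its curvature and gradient noise grow exponentially. Adapting an idea from distributionally robust optimization, we show that the gradient with respect to the variational scales controls both quantities. As a consequence, a coordinate-wise normalized momentum method with one Monte Carlo draw per step finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ gradient evaluations. When the accuracy and the initial gap are measured per coordinate, the bound has no dependence on the dimension, the number of observations or a condition number. The method caps the variational variance of each exponent in the model, and we prove that this cap loses nothing for linear Gaussian hierarchical models. We extend the analysis to nonnegative exponential-polynomial factors, and prove global convergence for Neal's funnel and Poisson regression.

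## 1 Introduction

In Bayesian inference we are given a density $\pi\propto e^{-V}$ on $\mathbb R^d$ through a program that evaluates $\nabla V$, and we want a tractable approximation of it. Black-box variational inference (BBVI) fits the approximation by stochastic gradient steps (Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014; Kucukelbir et al., 2017). Its most common form uses product Gaussians $q_\theta=\mathcal N(m,\operatorname{diag}(s^2))$, with $s_i=e^{\omega_i}$ and $\theta=(m,\omega)$, and solves

$$
\text{minimize}_{\theta}\quad F(\theta):=\mathbb E_{u\sim\mathcal N(0,I)}\,V(m+s\odot u)-\sum_{i=1}^d\omega_i . \tag{1}
$$

Up to an additive constant, $F(\theta)$ equals $\mathrm{KL}(q_\theta\|\pi)$.

The standard guarantees for (1) assume that $\nabla V$ is Lipschitz (Domke et al., 2023; Kim et al., 2023). However, a single variable $x\sim\mathcal N(0,e^{-\eta})$ with unknown log-precision $\eta$ adds to $V$ the term

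$$
\tfrac12e^{\eta}x^2-\tfrac12\eta ,
$$

which is non-convex and has an exponentially growing Hessian. Poisson likelihoods have the same growth. This paper asks whether BBVI has a polynomial guarantee on models built from such terms. To our knowledge, none was known without confining the variational means to a bounded set chosen in advance.

We answer the question affirmatively for a normalized version of BBVI. There are two obstacles. (i) The curvature of $F$ is unbounded, so no fixed step size is safe. (ii) The gradient noise is so heavy that one step of ordinary SGD can make the expected objective infinite.

Our approach comes from the work of Jin et al. (2021) on distributionally robust optimization (DRO). In their problem, curvature and noise are driven by a nonnegative random weight whose mean equals one minus a partial derivative of the objective. Both are therefore bounded in terms of the gradient, and normalized momentum converges. We find the same structure in (1). The nonnegative quantity is the diagonal curvature $s_i^2\partial_{ii}V$, and its mean equals $1+\partial F/\partial\omega_i$. In hierarchical models the diagonal controls the whole Hessian, even though that Hessian is indefinite.

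**Contributions.** We measure complexity by the number of evaluations of $\nabla V$. Let $\Delta$ be the initial gap and $k$ the largest number of variables in one factor of the model. Stationarity is measured by the $\ell_1$ norm of a scale-free gradient (Definition 2.3).

- For linear Gaussian hierarchical models with standard priors on the variances, we find an $\epsilon$-stationary point of (1) with complexity $\mathcal O(k^5d^2(\Delta\epsilon^{-3}+\epsilon^{-2}))$. For accuracy $\bar\epsilon$ per coordinate, this is $\mathcal O(k^5((\Delta/d)\bar\epsilon^{-3}+\bar\epsilon^{-2}))$.
- With Poisson, logistic or heteroscedastic factors, the same bound holds up to a factor $e^{9\rho^2}$, within a family whose linear predictors have standard deviation about $\rho$ or less. The means are unrestricted (Section 3.2).
- We prove an $\mathcal O(\epsilon^{-3})$ bound for nonnegative exponential-polynomial factors, which cover matrix factorization and non-centred Gaussian models (Section 3.4).
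- For Neal's funnel and Poisson regression, we convert stationarity into global optimality (Section 4).

### 1.1 Related work

**BBVI for smooth targets.** Domke et al. (2023) and Kim et al. (2023) proved convergence for smooth $V$. The latter includes an $\mathcal O(\epsilon^{-4})$ Euclidean stationarity bound for non-convex targets under a growth condition. For smooth, strongly log-concave targets, Kim et al. (2025) obtained nearly dimension-free mean-field rates, and Kim et al. (2026) sharpened the rates for Hessian-based estimators. Vaidyan et al. (2026) give last-iterate bounds for convex smooth $V$. Labarrière et al. (2026) address unbounded gradient variance through preconditioning and dynamic batching.

**Natural gradients.** Kumar et al. (2025) and the preprint arXiv:2612.16109 analyze natural-gradient methods for smooth, strongly log-concave targets. Projected versions are studied by Sun et al. (2025) and Guilmeau et al. (2026). The work of Sun et al. is closest to ours: it treats the mean-field family and is motivated by instability on Poisson regression. Its general sufficient condition requires bounded first and second derivatives of the log-likelihood, and its algorithm projects both means and variances onto a box.

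**Lower bounds.** Park et al. (2026) show that Gaussian variational inference can require $\kappa^{1-o(1)}$ pointwise queries on strongly log-concave targets with condition number $\kappa$. Log-concavity alone therefore cannot replace smoothness. We use the form of the model's factors instead.

**Generalized smoothness.** Zhang et al. (2020) introduced smoothness bounds that grow with the gradient. Jin et al. (2021) allowed the noise to grow as well, building on Cutkosky and Mehta (2020), and Chen et al. (2023) added variance reduction. Our algorithm combines two known ingredients: sign normalization (Bernstein et al., 2018; Crawshaw et al., 2022) and recursive momentum (Cutkosky and Orabona, 2019). Jiang et al. (2024) analyzed this combination for smooth objectives. Our contributions are the structural bounds for (1) and an analysis, based on slowly varying weights, that can use them.

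## 2 Preliminaries

### 2.1 Notations and assumptions

We write $\|\cdot\|_1$ for the $\ell_1$ norm of a vector and $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$ for a random variable. Throughout, $z=m+s\odot u$ with $u\sim\mathcal N(0,I)$, and $\operatorname{sign}(0)=0$.

**Assumption 2.1.** The function $e^{-V}$ is integrable, and $V$ is an affine function plus a finite sum $\sum_\alpha V_\alpha$. Each factor $V_\alpha$ depends on a set $I_\alpha$ of at most $k$ coordinates and has one of two forms:

- **(N)** $V_\alpha=e^{A}B^2$, where $A$ and $B$ are affine functions of disjoint sets of coordinates. Either may be constant.
- **(G)** $V_\alpha=f(A)$, where $A$ is affine, $f\in C^3(\mathbb R)$ and $|f'''|\le f''$.

We call the functions $A$ the *exponents* of the model. A coordinate may belong to any number of factors. Table 1 lists common examples.

**Table 1.** Model components covered by Assumption 2.1. All constants $c,c'$ are positive.

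| Component | Term in $V$ | Type |
|---|---|---|
| Gaussian residual $B$, known variance | $cB^2$ | N |
| Gaussian residual $B$, log-precision $A$ | $\frac12e^AB^2-\frac12A$ | N |
| Poisson count $y$, log link | $e^A-yA$ | G |
| Bernoulli outcome $y$, logit link | $\log(1+e^A)-yA$ | G |
| Gamma prior on the precision $e^\eta$ | $ce^\eta-c'\eta$ | G |
| Half-normal prior on the scale $e^{-\eta/2}$ | $ce^{-\eta}+\frac12\eta$ | G |
| Half-Cauchy prior on the scale $e^{-\eta/2}$ | $\log(1+ce^{-\eta})+\frac12\eta$ | G |

If $A$ is Gaussian with variance $\rho^2$, one draw of $e^A$ has relative variance $e^{\rho^2}-1$. We therefore limit the scales of the coordinates that enter an exponent.

**Assumption 2.2.** We are given caps $\bar s_i\in(0,\infty]$ such that every exponent satisfies $\sum_i(\partial_iA)^2\bar s_i^2\le\rho^2$, with the convention $0\cdot\infty=0$.

Our iterates will stay in $\Theta=\{\theta: s_i\le1.05\,\bar s_i\text{ for all }i\}$. This set places no bound on the means and no lower bound on the scales.

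### 2.2 Scale-free formulation of stationarity

Set $X_i=s_i\partial_iV(z)$ and $H_{ij}=s_is_j\partial_{ij}V(z)=\partial X_i/\partial u_j$. The scale-free gradient is $G(\theta)=(a,b)\in\mathbb R^{2d}$, where

$$
a_i=s_i\frac{\partial F}{\partial m_i}=\mathbb EX_i,\qquad b_i=\frac{\partial F}{\partial\omega_i}=\mathbb E[u_iX_i]-1=\mathbb EH_{ii}-1 . \tag{2}
$$

The last equality is Gaussian integration by parts (see Opper and Archambeau, 2009). One evaluation of $\nabla V$ gives the usual unbiased reparameterization estimator $\hat G(\theta,u)=(X,\ u\odot X-\mathbf 1)$.

Let $P_\theta:\mathbb R^{2d}\to\mathbb R^{2d}$ replace the $\omega_i$-entry of a vector by its positive part whenever $s_i\ge\bar s_i$, and leave all other entries unchanged. Write $g(\theta)=P_\theta G(\theta)$.

**Definition 2.3.** A point $\theta$ is *$\epsilon$-stationary* if $\|G(\theta)\|_1\le\epsilon$. It is *$\epsilon$-stationary for the capped family* if $\|g(\theta)\|_1\le\epsilon$.

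This criterion does not depend on the units of the coordinates. It cannot be met by shrinking the scales, since $b_i\to-1$ as $s_i\to0$. The two notions agree up to a constant under the following condition.

**Proposition 2.4.** Suppose that for each $i$ with $\bar s_i<\infty$ there is a constant $c_i$ such that $\partial_{ii}V-c_i\partial_iV\ge\bar s_i^{-2}$ on $\mathbb R^d$. Then on $\Theta$,

$$
\|G(\theta)\|_1\le\Big(1+2\max_{i:\bar s_i<\infty}|c_i|\bar s_i\Big)\|g(\theta)\|_1 .
$$

Our main application is to *linear Gaussian hierarchical models*. Their coordinates are log-precisions and locations. Each Gaussian factor has a residual that is affine in the locations, and a precision that is either known or a known multiple of one $e^\eta$. Each $\eta$ governs at least three Gaussian factors and has one of the three priors in Table 1. There are no other factors. This class includes linear mixed models with nested or crossed independent random effects.

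For these models we set $\bar s_i=1$ on the log-precisions and $\bar s_i=\infty$ elsewhere. Then $\rho=1$ and $\|G\|_1\le3\|g\|_1$. This claim and Proposition 2.4 are proved in Appendix A.

## 3 Analysis of BBVI for hierarchical models

### 3.1 Challenges in hierarchical models

The usual analysis of SGD shows that each step decreases the objective in expectation, up to a small error. This fails already for a model with two variables.

**Example 3.1.** Let $x$ be a centred Gaussian whose scale $e^{-\eta/2}$ has a half-normal prior, so that $V(\eta,x)=\frac12(e^\eta x^2+e^{-\eta})$.

- The curvature $\partial^2F/\partial m_x^2=e^{m_\eta+s_\eta^2/2}$ is unbounded, even with capped scales.
- At $m_x=0$, the stochastic gradient for $m_x$ has variance $s_x^2e^{2m_\eta+2s_\eta^2}$. No polynomial in the parameters bounds it.
- One SGD step gives $\mathbb EF(\theta^+)=\infty$, for every starting point, step size $\gamma>0$ and batch size $S$.

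To prove the last claim, note that $V-\frac14e^{-\eta}$ also defines a proper density, so its variational objective is bounded below. Jensen's inequality then gives $F(\theta)\ge\frac14e^{-m_\eta}-C$, whatever the scales are. After one step,

$$
\mathbb Ee^{-m_\eta^+}=e^{-m_\eta}\Big(\mathbb E\exp\big(\tfrac{\gamma}{2S}(e^\eta x^2-e^{-\eta})\big)\Big)^S=\infty ,
$$

because the integral over $x$ diverges for all large $\eta$.

### 3.2 Main results

We first attach a number to each factor. Let $H^\alpha_{ij}=s_is_j\partial_{ij}V_\alpha(z)$, and define the *load* of factor $\alpha$ as

$$
\ell_\alpha(\theta)=\sum_i\mathbb EH^\alpha_{ii}.
$$

For a function $Q(\theta)$, write $DQ=(s\odot\nabla_mQ,\nabla_\omega Q)$. The proofs for this section are in Appendices B and C.

**Lemma 3.2.** Let Assumptions 2.1 and 2.2 hold, and put $K=20ke^{3\rho^2}$. For all $\theta\in\Theta$ and all $\alpha$,

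$$
\sum_{i,j}\|H^\alpha_{ij}\|_{L^4}\le K\ell_\alpha,\qquad\|D\ell_\alpha\|_1\le K\ell_\alpha . \tag{3}
$$

Moreover,

$$
\sum_\alpha\ell_\alpha=d+\sum_ib_i\le d+\|g\|_1 . \tag{4}
$$

Identity (4) plays the role of the dual-variable identity of Jin et al. (2021). However many factors the model has, the total load can be much larger than $d$ only if the gradient is large.

Give each of the two parameters $j\in\{m_i,\omega_i\}$ the weight

$$
w_j(\theta)=11\Big(1+|a_i|+K\sum_{\alpha:\,i\in I_\alpha}\ell_\alpha\Big),\qquad\text{and let}\quad W(\theta)=\sum_{j=1}^{2d}w_j(\theta).
$$

Each factor involves at most $k$ coordinates, so (4) gives

$$
W(\theta)\le22(1+kK)\big(d+\|g(\theta)\|_1\big). \tag{5}
$$

The next two lemmas show that these weights control the noise and the curvature.

**Lemma 3.3.** Under Assumptions 2.1 and 2.2, for all $\theta\in\Theta$ and all $j$,

$$
\operatorname{Var}\hat G_j(\theta,u)\le w_j(\theta)^2 . \tag{6}
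$$

Call $\theta'=(m+\gamma s\odot\delta^m,\ \omega+\gamma\delta^\omega)$ an *admissible step* of size $\gamma$ from $\theta$ if $\|\delta\|_\infty\le1$ and $\delta_i^\omega\le0$ whenever $s_i\ge\bar s_i$.

**Lemma 3.4.** Let Assumptions 2.1 and 2.2 hold, and put $L=3K$. Every admissible step of size $\gamma\le1/(2L)$ from $\theta\in\Theta$ stays in $\Theta$ and satisfies, for all $j$,

$$
\begin{gathered}
e^{-L\gamma}\le\frac{w_j(\theta')}{w_j(\theta)}\le e^{L\gamma},\qquad\|\hat G_j(\theta',u)-\hat G_j(\theta,u)\|_{L^2}\le2\gamma w_j(\theta),\\
F(\theta')\le F(\theta)+\gamma\langle G(\theta),\delta\rangle+2\gamma^2W(\theta).
\end{gathered} \tag{7}
$$

These bounds suggest moving every parameter by a fixed small amount in its own units. The weights appear only in the analysis, and the algorithm never evaluates individual factors.

> **Algorithm 1: Coordinate-wise normalized BBVI with momentum**
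>
> **Input:** $\theta_0\in\Theta$, caps $\bar s$, step size $\gamma$, averaging rate $\beta$, number of steps $T$.
>
> Let $M_0$ be the average of $\lceil1/\beta\rceil$ independent copies of $\hat G(\theta_0,u)$. For $t=0,\dots,T-1$:
>
> 1. Set $(\delta^m,\delta^\omega)=-\operatorname{sign}(P_{\theta_t}M_t)$.
> 2. Set $m_{t+1}=m_t+\gamma s_t\odot\delta^m$ and $\omega_{t+1}=\omega_t+\gamma\delta^\omega$.
> 3. Draw a fresh $u$ and set $M_{t+1}=\hat G(\theta_{t+1},u)+(1-\beta)\big(M_t-\hat G(\theta_t,u)\big)$.
>
> **Output:** $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

We state the convergence theorem for general weights, since we will use it for a second class of models.

**Theorem 3.5.** Let $F\ge F_{\rm low}$ on $\Theta$, and let $\Delta>0$ be an upper bound on $F(\theta_0)-F_{\rm low}$. Suppose that positive weights $w_j$ with sum $W$ satisfy the following conditions on $\Theta$:

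- (Gradient variance) $\hat G$ is unbiased and satisfies (6).
- (Generalized smoothness) The conclusion of Lemma 3.4 holds for some $L\ge2$.
- (Self-bounding) $W\le\Lambda_0+\Lambda_1\|g\|_1+\Lambda_2(F-F_{\rm low})$, where $\Lambda_0>0$, $\Lambda_1\ge1$ and $\Lambda_2\ge0$.

Put $\Lambda=\Lambda_0+2\Lambda_2\Delta$. For $0<\epsilon\le\Lambda/\Lambda_1$, choose

$$
\beta=\Big(\frac{\epsilon}{32\Lambda}\Big)^2,\qquad\gamma=\frac\beta L,\qquad T=\Big\lceil\frac{2\Delta}{\gamma\epsilon}\Big\rceil .
$$

Then $\mathbb E\|g(\hat\theta)\|_1\le\epsilon$, and the complexity is $\mathcal O(L\Lambda^2\Delta\epsilon^{-3}+\Lambda^2\epsilon^{-2})$.

If step 3 is replaced by ordinary momentum, $M_{t+1}=(1-\beta)M_t+\beta\hat G(\theta_{t+1},u)$, the same guarantee holds with $\gamma=\beta^{3/2}/L$. The complexity is then $\mathcal O(L\Lambda^3\Delta\epsilon^{-4}+\Lambda^2\epsilon^{-2})$.

By (5), we may take $\Lambda_1=22(1+kK)$, $\Lambda_0=\Lambda_1d$, $\Lambda_2=0$ and $F_{\rm low}=\inf F$. This gives our main result.

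**Corollary 3.6.** Let Assumptions 2.1 and 2.2 hold, and let $\Delta\ge F(\theta_0)-\inf F$. For every $0<\epsilon\le d$, Algorithm 1 achieves $\mathbb E\|g(\hat\theta)\|_1\le\epsilon$ with complexity

$$
\mathcal O\Big(k^5e^{9\rho^2}d^2\big(\Delta\epsilon^{-3}+\epsilon^{-2}\big)\Big).
$$

For a linear Gaussian hierarchical model, it achieves the unconstrained guarantee $\mathbb E\|G(\hat\theta)\|_1\le\epsilon$ with complexity $\mathcal O(k^5d^2(\Delta\epsilon^{-3}+\epsilon^{-2}))$. The hidden constants are universal.

Setting $\epsilon=\bar\epsilon d$ turns the factor $d^2(\Delta\epsilon^{-3}+\epsilon^{-2})$ into $(\Delta/d)\bar\epsilon^{-3}+\bar\epsilon^{-2}$. For a linear Gaussian hierarchical model, the observations, covariates and prior scales thus affect the bound only through the initial gap per coordinate.

### 3.3 Proof sketch of Theorem 3.5

Let $e_t=M_t-G(\theta_t)$ be the estimation error. As in other analyses of normalized methods, one step decreases $F$ by at least

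$$
\gamma\|g(\theta_t)\|_1-2\gamma\|e_t\|_1-2\gamma^2W(\theta_t).
$$

It therefore suffices to make $\|e_t\|_1$ a small fraction of $W(\theta_t)$.

The difficulty is that only the sum of the noise levels $w_j$ is controlled, and the individual levels change along the trajectory. We track the weighted error $Z_t=\sum_je_{t,j}^2/w_j(\theta_t)$. In one step, momentum contracts the old squared error by $(1-\beta)^2$, while the weights change by a factor of at most $e^\beta$. The contraction is the stronger effect, so $Z_t$ is $\mathcal O(\beta W)$ on average. By Cauchy–Schwarz, $\|e_t\|_1$ is $\mathcal O(\sqrt\beta\,W)$ on average. The self-bounding condition then shows that the error cancels only a fraction of the descent, up to an additive $\mathcal O(\epsilon)$.

### 3.4 Dealing with polynomial and non-centred factors

Some common factors are not controlled by their diagonal curvature. Examples are $e^\eta(\langle x,x'\rangle-y)^2$ in matrix factorization and $(\mu+e^\eta x-y)^2$ in a non-centred hierarchical model. Both belong to a third type.

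- **(E)** $V_\alpha=\sum_{l=1}^pe^{A_l}Q_l$ is nonnegative and depends on at most $k$ coordinates. The exponents $A_l$ are affine, and the $Q_l$ are polynomials of degree at most $p$ with arbitrary signs.

For these factors we use the load $\ell_\alpha=\mathbb EV_\alpha(z)$, which is bounded in terms of the objective value.

**Theorem 3.7.** Let $V=V_0+V_E$, where $V_0$ is an affine function plus a sum of factors of types (N) and (G), and $V_E$ is a sum of factors of type (E). Suppose that all exponents satisfy Assumption 2.2 and that $e^{-V_0-V_E/2}$ is integrable. Let $F_{\rm low}$ be the infimum of (1) for the potential $V_0+V_E/2$, and let $\Delta\ge F(\theta_0)-F_{\rm low}$.

Then for $0<\epsilon\le d$, Algorithm 1 achieves $\mathbb E\|g(\hat\theta)\|_1\le\epsilon$ with complexity at most

$$
C(d+\Delta)^2\big(\Delta\epsilon^{-3}+\epsilon^{-2}\big),
$$

where $C$ depends only on $k$, $p$ and $\rho$.

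The proof is in Appendix D. Polynomial potentials have constant exponents and need no caps. The price of this generality is a cubic dependence on a larger gap, whereas identity (4) gives Corollary 3.6 a linear dependence on the true gap.

## 4 Global guarantees for two benchmarks

Hierarchical posteriors can have several local optima, so our general results concern stationarity. For two standard non-smooth targets, stationarity implies global optimality. Let $F^*=\inf F$, where the infimum is over all product Gaussians.

**Proposition 4.1** (the funnel of Neal, 2003). Let

$$
V(z)=\frac{z_0^2}{2\sigma^2}+\frac12\sum_{i=1}^n(e^{z_0}z_i^2-z_0),
$$

with $\bar s_0=\sigma$ and no other caps. If $\theta\in\Theta$ and $\|g(\theta)\|_1\le1/8$, then $F(\theta)-F^*\le8(1+n\sigma^2)\|g(\theta)\|_1^2$.

**Proposition 4.2** (Poisson regression). Let

$$
V(z)=\frac{\|z\|_2^2}{2\sigma^2}+\sum_\alpha\big(e^{A_\alpha(z)}-y_\alpha A_\alpha(z)\big),
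$$

with $|\partial_iA_\alpha|\le x_{\max}$. Suppose that the minimizer $\theta^*$ of $F$ satisfies $s_i^*\le\bar s_i$ for all $i$. Put

$$
R^*=\sum_\alpha\mathbb E_{q_{\theta^*}}e^{A_\alpha},\qquad\kappa=1+\sigma^2x_{\max}^2(1+R^*).
$$

If $\|g(\theta)\|_1^2\le1/(4\kappa)$, then $F(\theta)-F^*\le4\kappa\|g(\theta)\|_1^2$.

Here $R^*$ is the total count predicted by the optimal fit. Both proofs are in Appendix E.

Combining these propositions with Corollary 3.6 and Markov's inequality gives $F(\hat\theta)-F^*\le\epsilon'$ with probability at least $3/4$. For the funnel with fixed $\sigma$, the complexity is polynomial in $n$, $\Delta$ and $1/\epsilon'$. For Poisson regression, it is $e^{9\rho^2}$ times a polynomial in $d$, $\Delta$, $\kappa$ and $1/\epsilon'$. The caps there need only exceed the fitted scales, which can be much smaller than the prior scale.

## 5 Discussion

**Conclusion.** Mean-field BBVI can be analyzed on hierarchical models without global smoothness. The derivatives with respect to the log-scales measure the total curvature seen by the variational distribution, just as the dual derivative measures the total weight in DRO. A normalized momentum method uses this fact to converge on models where a single step of SGD has infinite expected cost.

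**Limitations.** We treat only the mean-field family, and the proof for factors of type (N) uses independence of the coordinates. When neither Proposition 2.4 nor Proposition 4.2 applies, the guarantee concerns the capped family, although one can check afterwards whether any cap is active. We do not claim that the dependence on $k$, $\rho$ or $\epsilon$ is optimal, and the constant in Theorem 3.7 is not explicit. Networks with ReLU activations are not covered. The results are theoretical, and our parameter choices are conservative.

## References

- *Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference.* arXiv:2612.16109, 2026.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.
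- M. Crawshaw, M. Liu, F. Orabona, W. Zhang, Z. Zhuang. Robustness to unbounded smoothness of generalized SignSGD. NeurIPS, 2022.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. NeurIPS, 2023.
- T. Guilmeau, H. Hendrikx, F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683, 2026.
- W. Jiang, S. Yang, W. Yang, L. Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. NeurIPS, 2024.
- J. Jin, B. Zhang, H. Wang, L. Wang. Non-convex distributionally robust optimization: Non-asymptotic analysis. NeurIPS, 2021.
- K. Kim, J. Oh, K. Wu, Y.-A. Ma, J. Gardner. On the convergence of black-box variational inference. NeurIPS, 2023.
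- K. Kim, Y.-A. Ma, T. Campbell, J. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. NeurIPS, 2025.
- K. Kim, Q. Fu, Y.-A. Ma, J. Gardner, T. Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. ICML, 2026.
- A. Kucukelbir, D. Tran, R. Ranganath, A. Gelman, D. Blei. Automatic differentiation variational inference. JMLR, 2017.
- N. Kumar, T. Möllenhoff, M. E. Khan, A. Lucchi. Optimization guarantees for square-root natural-gradient variational inference. TMLR, 2025.
- H. Labarrière, C. Molinari, S. Villa, L. Rosasco. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.
- R. Neal. Slice sampling. Annals of Statistics, 2003.
- M. Opper, C. Archambeau. The variational Gaussian approximation revisited. Neural Computation, 2009.
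- J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
- R. Ranganath, S. Gerrish, D. Blei. Black box variational inference. AISTATS, 2014.
- F. Sun, I. Fatkhullin, N. He. Natural gradient VI: Guarantees for non-conjugate models. NeurIPS, 2025.
- M. Titsias, M. Lázaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. ICML, 2014.
- K. K. T. Vaidyan, A. Alacaoglu, M. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.

## A Proofs in Section 2.2

All our factors and their first two derivatives are bounded by $Ce^{C\|z\|_2}$ for some $C$. This justifies every integration by parts and every differentiation under a Gaussian expectation in the appendices.

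**Proof of Proposition 2.4.** The vectors $G$ and $g$ differ only in entries $b_i$ with $s_i\ge\bar s_i$ and $b_i<0$. For such an $i$, multiply the hypothesis by $s_i^2$ and take expectations. By (2),

$$
1+b_i-c_is_ia_i\ge s_i^2/\bar s_i^2\ge1 .
$$

Hence $|b_i|\le|c_i|s_i|a_i|\le2|c_i|\bar s_i|a_i|$. Each $a_i$ is an entry of $g$, so summing proves the claim. ∎

**Linear Gaussian hierarchical models.** Suppose that $\eta$ governs $n\ge3$ Gaussian factors and has prior term $h(\eta)$. The terms of $V$ involving $\eta$ are $e^\eta R-n\eta/2+h(\eta)$, where $R$ does not depend on $\eta$. All three priors in Table 1 satisfy $h''\ge0$ and $h'\le1/2$. Therefore

$$
\partial_{\eta\eta}V-\partial_\eta V=n/2+h''-h'\ge1 .
$$

Proposition 2.4 applies with $c_\eta=\bar s_\eta=1$. Every exponent is a constant or a constant plus $\pm\eta$, so we may take $\rho=1$.

## B Proofs of Lemmas 3.2–3.4

We use two standard facts. The Gaussian Poincaré inequality states that $\operatorname{Var}Y(u)\le\mathbb E\|\nabla Y(u)\|_2^2$. Gaussian hypercontractivity gives $\|B\|_{L^r}\le\sqrt{r-1}\,\|B\|_{L^2}$ for affine $B$ and $r\ge2$.

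### B.1 Proof of Lemma 3.2

For an affine function $A$, write $A_i=s_i\partial_iA$ and $\sigma_A^2=\sum_iA_i^2$. Within one factor, $\sum_i|A_i|\le\sqrt k\,\sigma_A$. On $\Theta$, every exponent has $\sigma_A^2\le1.2\rho^2$.

**Type (N).** Differentiating twice gives

$$
H^\alpha_{ij}=e^A\big(A_iA_jB^2+2(A_iB_j+A_jB_i)B+2B_iB_j\big).
$$

Since $A$ and $B$ use disjoint coordinates, they are independent and $A_iB_i=0$. In particular, $H^\alpha_{ii}\ge0$. With $x=\sigma_A\|B\|_{L^2}$ and $y=\sigma_B$, the load is

$$
\ell_\alpha=(x^2+2y^2)\,\mathbb Ee^A .
$$

We have $\|e^A\|_{L^4}=e^{3\sigma_A^2/2}\,\mathbb Ee^A$, $\|B^2\|_{L^4}\le7\|B\|_{L^2}^2$ and $\|B\|_{L^4}\le\sqrt3\|B\|_{L^2}$. Using $4\sqrt3xy\le2x^2+6y^2$, we obtain

$$
\sum_{i,j}\|H^\alpha_{ij}\|_{L^4}\le k\|e^A\|_{L^4}\big(7x^2+4\sqrt3xy+2y^2\big)\le9ke^{3\rho^2}\ell_\alpha .
$$

Similarly, $\sum_i\|H^\alpha_{ii}\|_{L^4}\le\|e^A\|_{L^4}(7x^2+2y^2)\le7e^{3\rho^2}\ell_\alpha$.

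**Type (G).** Here $H^\alpha_{ij}=f''(A)A_iA_j$, so $H^\alpha_{ii}\ge0$ and $\ell_\alpha=\sigma_A^2\,\mathbb Ef''(A)$. Write $A=\mu+\sigma_A\xi$ with $\xi$ standard normal. By Grönwall's inequality,

$$
f''(\mu)e^{-\sigma_A|\xi|}\le f''(A)\le f''(\mu)e^{\sigma_A|\xi|}.
$$

Since $\mathbb Ee^{4\sigma_A|\xi|}\le2e^{8\sigma_A^2}$ and $\mathbb Ee^{-\sigma_A|\xi|}\ge e^{-\sigma_A}$,

$$
\|f''(A)\|_{L^4}\le2^{1/4}e^{2\sigma_A^2+\sigma_A}\,\mathbb Ef''(A)\le2e^{3\rho^2}\,\mathbb Ef''(A).
$$

The last step uses $\sigma_A\le(1+\sigma_A^2)/2$. Thus $\sum_{i,j}\|H^\alpha_{ij}\|_{L^4}\le2ke^{3\rho^2}\ell_\alpha$ and $\sum_i\|H^\alpha_{ii}\|_{L^4}\le2e^{3\rho^2}\ell_\alpha$.

**Variation of the loads.** Let $Y=\sum_iH^\alpha_{ii}$. For both types, $\|Y\|_{L^2}\le7e^{3\rho^2}\ell_\alpha$. Differentiate $\ell_\alpha=\sum_js_j^2\int\partial_{jj}V_\alpha\,dq_\theta$, placing the derivative on the density and on the prefactor. This gives

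$$
s_i\partial_{m_i}\ell_\alpha=\mathbb E[u_iY],\qquad\partial_{\omega_i}\ell_\alpha=\mathbb E[(u_i^2-1)Y]+2\,\mathbb EH^\alpha_{ii}.
$$

Both vanish for $i\notin I_\alpha$. By Cauchy–Schwarz,

$$
\|D\ell_\alpha\|_1\le k(1+\sqrt2)\|Y\|_{L^2}+2\ell_\alpha\le K\ell_\alpha .
$$

This proves (3). Finally, (2) gives $\sum_\alpha\ell_\alpha=\sum_i\mathbb EH_{ii}=d+\sum_ib_i$. The map $P_\theta$ keeps every positive $b_i$, so (4) follows. ∎

The next two proofs use only (3) and $K\ge20$. Put

$$
r_i=K\sum_{\alpha:\,i\in I_\alpha}\ell_\alpha,\qquad\lambda_i=1+|a_i|+r_i .
$$

Both weights of coordinate $i$ equal $11\lambda_i$, and (3) gives $\sum_j\|H_{ij}\|_{L^4}\le r_i$. We also use $\|u_i\|_{L^4}\le1.32$ and $\|u_i\|_{L^8}\le1.79$.

### B.2 Proof of Lemma 3.3

The gradient of $X_i$ in $u$ is $(H_{ij})_j$. The Poincaré inequality gives $\operatorname{Var}X_i\le r_i^2$, and hence $\|X_i\|_{L^2}\le\lambda_i$. Applying the same inequality to $u_iX_i$, followed by Hölder's inequality, gives

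$$
\sqrt{\operatorname{Var}(u_iX_i)}\le\|X_i\|_{L^2}+\|u_i\|_{L^4}\,r_i\le3\lambda_i .
$$

This proves (6). Since $|\mathbb E[u_iX_i]|=|\mathbb EH_{ii}|\le r_i$, it also shows that $\|u_iX_i\|_{L^2}\le4\lambda_i$. ∎

### B.3 Proof of Lemma 3.4

Let $\theta_\tau=(m+\tau s\odot\delta^m,\ \omega+\tau\delta^\omega)$ for $0\le\tau\le\gamma$. A scale increases only if it starts below its cap, and $e^\gamma\le1.05$. The whole path therefore lies in $\Theta$.

For fixed $u$, with $X_i$ and $H_{ij}$ evaluated at $\theta_\tau$,

$$
\dot X_i=\delta_i^\omega X_i+\sum_jH_{ij}\big(e^{-\tau\delta_j^\omega}\delta_j^m+\delta_j^\omega u_j\big).
$$

The expression in parentheses is at most $2+|u_j|$ in absolute value. By Hölder's inequality and Appendix B.2,

$$
\|\dot X_i\|_{L^2}\le\lambda_i+3.32\,r_i\le5\lambda_i,\qquad\|u_i\dot X_i\|_{L^2}\le4\lambda_i+1.79\cdot3.79\,r_i\le11\lambda_i . \tag{8}
$$

In particular, $|\dot a_i|\le5\lambda_i$. Also $|\dot\ell_\alpha|\le2\|D\ell_\alpha\|_1\le2K\ell_\alpha$. Hence $|\dot\lambda_i|\le(5+2K)\lambda_i\le L\lambda_i$ for almost every $\tau$, which proves the first bound in (7).

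It follows that $\lambda_i(\theta_\tau)\le2\lambda_i(\theta)$ along the path. Integrating (8) proves the second bound in (7), for every step size $\tau\le\gamma$. In particular, $|G_j(\theta_\tau)-G_j(\theta)|\le2\tau w_j(\theta)$.

For the last bound, we compute

$$
\frac{d}{d\tau}F(\theta_\tau)=\sum_i\Big(e^{-\tau\delta_i^\omega}\delta_i^ma_i(\theta_\tau)+\delta_i^\omega b_i(\theta_\tau)\Big).
$$

Let $w=11\lambda_i(\theta)$. The $i$-th summand differs from its value at $\tau=0$ by at most $4\tau w+2\tau|a_i(\theta)|+2\tau w\le8\tau w$. The derivative is therefore at most $\langle G(\theta),\delta\rangle+4\tau W(\theta)$. Integrating over $\tau$ completes the proof. ∎

## C Proof of Theorem 3.5

Write $g_t=g(\theta_t)$, $W_t=W(\theta_t)$, $e_t=M_t-G(\theta_t)$ and $Z_t=\sum_je_{t,j}^2/w_j(\theta_t)$. Let $\mathbb E_t$ denote expectation conditional on the draws used to form $M_0,\dots,M_t$. These draws determine $\theta_{t+1}$.

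We have $\beta\le2^{-10}$, and every step is admissible with $\gamma\le\beta/L$. Each $\theta_t$ takes finitely many values, so all expectations below are finite.

### C.1 Properties of the normalized update

Each coordinate map $P$ of $P_{\theta_t}$ is 1-Lipschitz and satisfies $x\operatorname{sign}(Px)=|Px|$. Therefore

$$
G_j(\theta_t)\delta_j\le-|PM_{t,j}|+|e_{t,j}|\le-|g_{t,j}|+2|e_{t,j}| .
$$

Substituting into (7) gives

$$
F(\theta_{t+1})\le F(\theta_t)-\gamma\|g_t\|_1+2\gamma\|e_t\|_1+2\gamma^2W_t . \tag{9}
$$

### C.2 The estimation error

We claim that both versions of the algorithm satisfy

$$
\mathbb E_tZ_{t+1}\le(1-\beta)Z_t+8\beta^2W_t . \tag{10}
$$

Let $\xi(\theta)=\hat G(\theta,u)-G(\theta)$, where $u$ is the fresh draw.

*Recursive momentum.* The error evolves as

$$
e_{t+1}=(1-\beta)e_t+\beta\xi(\theta_t)+\big(\xi(\theta_{t+1})-\xi(\theta_t)\big).
$$

The last two terms have conditional mean zero. By (6) and (7), the $j$-th entry of their sum has conditional $L^2$ norm at most $(\beta+2\gamma)w_j(\theta_t)\le2\beta w_j(\theta_t)$. Since $w_j(\theta_{t+1})\ge e^{-\beta}w_j(\theta_t)$,

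$$
\mathbb E_tZ_{t+1}\le e^\beta\big((1-\beta)^2Z_t+4\beta^2W_t\big).
$$

Now (10) follows from $e^\beta(1-\beta)\le1$ and $e^\beta\le2$.

*Ordinary momentum.* Here

$$
e_{t+1}=(1-\beta)\big(e_t+G(\theta_t)-G(\theta_{t+1})\big)+\beta\xi(\theta_{t+1}).
$$

By Young's inequality, (6) and (7),

$$
\mathbb E_te_{t+1,j}^2\le(1-\beta)^2(1+\tfrac\beta2)e_{t,j}^2+\tfrac{12\gamma^2}{\beta}w_j(\theta_t)^2+\beta^2w_j(\theta_{t+1})^2 .
$$

With $\gamma=\beta^{3/2}/L$ we have $12\gamma^2/\beta\le3\beta^2$, and the weights change by a factor of at most $e^{\beta/2}$. Dividing by $w_j(\theta_{t+1})$ and summing gives (10).

The initial batch gives $\mathbb EZ_0\le\beta W_0$. Unrolling (10), we get

$$
\mathbb EZ_t\le\beta(1-\beta)^tW_0+8\beta^2\sum_{\tau<t}(1-\beta)^{t-1-\tau}\,\mathbb EW_\tau .
$$

By (7), $(1-\beta)^tW_0\le e^{-\beta t}W_0\le W_t$ on every trajectory. Thus $\sum_{t<n}\mathbb EZ_t\le9\beta\sum_{t<n}\mathbb EW_t$ for every $n\le T$. Since $\|e_t\|_1\le\sqrt{Z_tW_t}$, Cauchy–Schwarz yields

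$$
\sum_{t<n}\mathbb E\|e_t\|_1\le3\sqrt\beta\sum_{t<n}\mathbb EW_t . \tag{11}
$$

### C.3 Completing the proof

Let $\Delta_n=\mathbb EF(\theta_n)-F_{\rm low}\ge0$. Summing (9) and using (11), we obtain

$$
\Delta_n+\gamma\sum_{t<n}\mathbb E\|g_t\|_1\le\Delta+8\gamma\sqrt\beta\sum_{t<n}\mathbb EW_t .
$$

Suppose that $\Delta_t\le2\Delta$ for all $t<n$. The self-bounding condition then gives $\mathbb EW_t\le\Lambda+\Lambda_1\mathbb E\|g_t\|_1$ for these $t$. Our choice of $\beta$ gives $8\sqrt\beta\Lambda=\epsilon/4$ and $8\sqrt\beta\Lambda_1\le1/4$. Hence

$$
\Delta_n+\frac{3\gamma}4\sum_{t<n}\mathbb E\|g_t\|_1\le\Delta+\frac{\gamma n\epsilon}4 . \tag{12}
$$

For $n\le T-1$, the right side is at most $3\Delta/2$. Starting from $\Delta_0\le\Delta$, induction shows that $\Delta_t\le2\Delta$ for all $t<T$. We may therefore take $n=T$ in (12), which gives

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_1\le\frac43\Big(\frac{\Delta}{\gamma T}+\frac\epsilon4\Big)\le\epsilon .
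$$

The algorithm evaluates $\nabla V$ at most $\lceil1/\beta\rceil+2T$ times, which gives both complexity bounds. ∎

## D Proof of Theorem 3.7

**Lemma D.1.** There is a constant $C=C(k,p,\rho)$ such that every factor of type (E) satisfies, on $\Theta$,

$$
\|V_\alpha(z)\|_{L^2}+\sum_{i,j}\|H^\alpha_{ij}\|_{L^4}\le C\,\mathbb EV_\alpha(z).
$$

**Proof.** View $f(u)=V_\alpha(m+s\odot u)$ as a function of $k$ variables, and let $n=p(p+1)$. For each $i$ we have $\chi_i(\partial_{u_i})f=0$, where

$$
\chi_i(x)=\prod_{l=1}^p(x-s_i\partial_iA_l)^{p+1}.
$$

This polynomial is monic of degree $n$, with roots in $[-2\rho,2\rho]$.

Let $y_{i,0},\dots,y_{i,n-1}$ be the solutions of $\chi_i(\partial)y=0$ with $y_{i,j}^{(l)}(0)=\mathbf 1\{l=j\}$ for $l<n$. Expanding in one variable at a time gives

$$
f(u)=\sum_{J\in\{0,\dots,n-1\}^k}c_J\prod_{i=1}^ky_{i,J_i}(u_i),\qquad c_J=\partial^Jf(0). \tag{13}
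$$

Each $y_{i,j}(x)$ is an entry of $e^{xN_i}$, where $N_i$ is the companion matrix of $\chi_i$. These functions and their first two derivatives are therefore continuous in the roots. They are bounded by $C'e^{C'|x|}$, with $C'$ depending only on $p$ and $\rho$.

Consider all functions of the form (13) with roots in $[-2\rho,2\rho]$ and $\|c\|_2=1$. Their parameters form a compact set. By dominated convergence, the quantities $\|f\|_{L^1}$, $\|f\|_{L^2}$ and $\|\partial_{ij}f\|_{L^4}$ are continuous on this set. The first is positive, because $c\ne0$ implies $f\not\equiv0$. The ratios of the others to $\|f\|_{L^1}$ are thus bounded.

By homogeneity, the same bounds hold for every $c$. Since $V_\alpha\ge0$, we have $\|f\|_{L^1}=\mathbb EV_\alpha(z)$, and the lemma follows. ∎

**Proof of Theorem 3.7.** For a factor of type (E), let $\ell_\alpha=\mathbb EV_\alpha(z)$. Differentiating the density as in Appendix B.1 gives

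$$
\|D\ell_\alpha\|_1\le k(1+\sqrt2)\|V_\alpha(z)\|_{L^2}.
$$

By Lemma D.1, (3) holds for all three types of factors with some $K=K(k,p,\rho)\ge20$. The proofs of Lemmas 3.3 and 3.4 then apply unchanged.

It remains to bound $W$. The variational objective of $V_0+V_E/2$ equals $F-\frac12\mathbb EV_E$, and it is bounded below by the integrability assumption. Hence

$$
0\le\sum_{\alpha\text{ of type (E)}}\ell_\alpha=\mathbb EV_E\le2(F-F_{\rm low}).
$$

By (2) and (3), the loads of the other factors sum to

$$
d+\sum_ib_i-\sum_{\alpha\text{ of type (E)}}\sum_i\mathbb EH^\alpha_{ii}\le d+\|g\|_1+K\,\mathbb EV_E .
$$

The self-bounding condition therefore holds with $\Lambda_1=22(1+kK)$, $\Lambda_0=\Lambda_1d$ and $\Lambda_2=44kK(K+1)$. Theorem 3.5 completes the proof. ∎

## E Proofs in Section 4

In both proofs, $\zeta=\|g(\theta)\|_1$.

**Proof of Proposition 4.1.** Since $\partial_{00}V\ge\sigma^{-2}$, Proposition 2.4 with $c_0=0$ gives $\|G\|_1\le\zeta$.

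Let $\nu=\sigma^{-2}+n/2$ and $\psi(x)=x-1-\log x$. For $i\ge1$, put $h_i=1+b_i=s_i^2e^{m_0+s_0^2/2}$. Then $m_i^2e^{m_0+s_0^2/2}=a_i^2/h_i$. Substituting into (1) gives

$$
F-F^*=\frac{m_0^2}{2\sigma^2}+\frac12\psi(\nu s_0^2)+\frac12\sum_{i=1}^n\Big(\psi(h_i)+\frac{a_i^2}{h_i}\Big). \tag{14}
$$

The additive constant is correct because all terms on the right are nonnegative and can vanish together.

Let $U=\frac12\sum_{i\ge1}(b_i+a_i^2/h_i)$. Since $\zeta\le1/8$ and $\nu\ge1/2$, we have $|U|\le\zeta/2\le\nu\zeta$. By (2),

$$
1+b_0=s_0^2(\nu+U),\qquad a_0=s_0(m_0/\sigma^2+U).
$$

The first equation gives $|\nu s_0^2-1|\le3\zeta$ and $s_0^{-2}\le2\nu$. The second then gives $m_0^2/\sigma^4\le4\nu\zeta^2+\zeta^2/2\le5\nu\zeta^2$.

For $x\ge1/2$ we have $\psi(x)\le(x-1)^2$. The three terms of (14) are therefore at most $2.5\nu\sigma^2\zeta^2$, $4.5\zeta^2$ and $\zeta^2$. Their sum is at most $8(1+n\sigma^2)\zeta^2$. ∎

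**Proof of Proposition 4.2.** As a function of $(m,s)$, the objective $F$ is $\sigma^{-2}$-strongly convex, with partial derivatives $a_i/s_i$ and $b_i/s_i$. Writing $\Gamma=F(\theta)-F^*$, we have

$$
\Gamma\le\sum_i\frac{a_i(m_i-m_i^*)+b_i(s_i-s_i^*)}{s_i}-\frac{\|m-m^*\|_2^2+\|s-s^*\|_2^2}{2\sigma^2}.
$$

If $s_i\ge\bar s_i$, then $s_i\ge s_i^*$, so replacing $b_i$ by its positive part can only increase the right side. Maximizing over the displacements then gives

$$
\Gamma\le\tfrac12\sigma^2\zeta^2\max_is_i^{-2}. \tag{15}
$$

We next bound $R=\sum_\alpha\mathbb E_{q_\theta}e^{A_\alpha}$. The gap $\Gamma$ is the Bregman divergence of $F$ at its minimizer, in the coordinates $(m,s)$. It is at least the sum of the Bregman divergences of the exponential terms. Put $x_\alpha=A_\alpha(m+s\odot u)$ and $x_\alpha^*=A_\alpha(m^*+s^*\odot u)$. The inequality $e^x-1-x\ge e^x/2-1$ gives

$$
\Gamma\ge\sum_\alpha\mathbb E\big[e^{x_\alpha}-e^{x_\alpha^*}-e^{x_\alpha^*}(x_\alpha-x_\alpha^*)\big]\ge R/2-R^* .
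$$

If $s_i<\bar s_i$, then $|b_i|\le\zeta\le1/2$, and (2) gives $s_i^{-2}\le2(\sigma^{-2}+x_{\max}^2R)$. Otherwise, (2) at $\theta^*$ gives $s_i^{-2}\le(s_i^*)^{-2}\le\sigma^{-2}+x_{\max}^2R^*$. Substituting these bounds into (15) yields

$$
\Gamma\le\zeta^2\big(1+2\sigma^2x_{\max}^2(\Gamma+R^*)\big).
$$

By hypothesis, $2\sigma^2x_{\max}^2\zeta^2\le1/2$. Rearranging gives $\Gamma\le4\kappa\zeta^2$. ∎
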